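\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb}
\usepackage{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\done}{\hfill$\square$}

\title{Fair Risk Minimization under Path-Specific Effect Constraints: \\ A Proof by One Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nabi and Benkeser found the form of the best predictor whose path-specific effect is zero, under mean squared error and under cross-entropy. Their derivation rests on a theory of Lagrange multipliers for pathwise differentiable functionals. We prove both formulas, and the accompanying results on the distance to the unconstrained predictor, by one short argument. Given a fair predictor, we write down a second fair predictor that has strictly smaller risk unless the first has the asserted form. The argument differentiates no functional and uses no multiplier theorem or duality. Its only analytic ingredient is the inequality $\log(1+u)\ge u-u^2$ for $|u|\le 1/2$. The first-order condition assumed in the original theorems becomes a conclusion. As a supplement, we show that the minimizer always exists and is unique, and that under cross-entropy its multiplier can be taken in $[-1,1]$.
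\end{abstract}

%######################################
\section{Introduction}
\label{sec:intro}
%######################################

A predictor fitted to historical data can inherit the influence that a sensitive attribute had on past outcomes. Anyone who intends to remove this influence needs to know whose predictions will change, and by how much. An explicit formula for the best fair predictor answers both questions.

Causal models offer one way to say which influence should be removed. In the proposal of \citet{nabi2018fair}, the analyst declares certain pathways from the attribute to the outcome impermissible and constrains the effect that travels along them. When this effect is identified, it is given by the edge g-formula \citep{shpitser2016causal}. \citet{nabi2024fair} characterized the predictor of least risk among those for which the effect vanishes. Their main result has two parts, Theorem~4 for mean squared error and Theorem~5 for cross-entropy, and it is the subject of this paper.

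The derivations of this result that we know of are Lagrangian. \citet{nabi2024fair} compute canonical gradients of the two risks and of the constraint. They then invoke the theory of \citet{nabi2024statistical}, which places the constrained minimizer on a path of penalized minimizers and gives a first-order condition along that path. The revised version of the latter paper treats general weighted-mean constraints in the same way (its Lemma~1, Theorem~1 and Corollary~1). Earlier, \citet{wei2021optimized} had minimized cross-entropy under linear constraints on conditional mean scores by convex duality. For squared error alone, the problem is an instance of the classical projection onto a hyperplane \citep{luenberger1969optimization}, an argument that does not cover cross-entropy.

This paper makes three contributions. \textit{(i) One elementary proof for both risks:} We obtain both theorems by comparing the minimizer with a single explicit competitor. This replaces pathwise differentiability, the Riesz representation theorem, the gradients of the risks, the penalized problems, and the multiplier theorem that links those problems to the constrained one. From the original proof we keep only a cancellation of densities at the start and the elimination of a scalar at the end. \textit{(ii) Fewer hypotheses:} The first-order condition is not assumed, and true or predicted probabilities may equal $0$ or $1$. \textit{(iii) Existence and uniqueness:} The original theorems presuppose a minimizer. A separate argument, which (i) does not need, constructs it and confines its multiplier to a fixed interval.

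Several of our devices are borrowed. Lowering a loss by an explicit update along a function that correlates with the residual is a standard step in work on calibration \citep{hebert2018multicalibration, blasiok2023when}. Testing against the residual itself, after subtracting a term that makes it admissible, is the classical way to prove the lemma of du Bois-Reymond \citep{gelfand1963calculus}. Bounded multiplicative perturbations of a likelihood are routine in semiparametric theory \citep[Chapter~25]{vaart1998asymptotic}. Our part is to combine them into one update that stays in the parameter space and preserves the constraint exactly.

Section~\ref{sec:setting} sets up the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:intuition} explains how the competitor is chosen, and Section~\ref{sec:discussion} concludes. The proofs are in the appendix, where the main argument occupies Appendix~\ref{app:main}.

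%######################################
\section{Prediction under a causal fairness constraint}
\label{sec:setting}
%######################################

Let $(S,W,Y)\sim P_0$, where $S\in\{0,1\}$ is the sensitive attribute, $W$ collects the remaining inputs, and $Y$ is the outcome. Put $Z=(S,W)$ and $\psi_0(Z)=\E[Y\mid Z]$. We usually suppress the argument $Z$, and identities between functions of $Z$ hold almost surely.

\subsection{Risks and the constrained minimizer}

The risk of a predictor $\psi\in\Psi$ is $R(\psi)=\E[L(\psi)]$. We consider two settings.
\begin{itemize}
\item \textit{Mean squared error.} Here $\E[Y^2]<\infty$ and $L(\psi)=\frac12(Y-\psi)^2$. The space $\Psi$ consists of the square-integrable functions of $Z$, since all others have infinite risk. The factor $\frac12$ does not affect minimizers.
\item \textit{Cross-entropy.} Here $Y\in\{0,1\}$ and $\Psi$ consists of the measurable functions of $Z$ with values in $[0,1]$. The loss $L(\psi)$ is $-\log\psi$ if $Y=1$ and $-\log(1-\psi)$ if $Y=0$, with $-\log 0=\infty$.
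\end{itemize}
We call $\psi\in\Psi$ \emph{fair} if $\Theta(\psi)=0$ for the functional $\Theta$ defined next. We write $\psi_0^*$ for a fair predictor of least risk.

\subsection{The path-specific constraint}

Let $W$ consist of baseline covariates $X$ and finitely many mediators, listed in causal order. Write $\pi(s\mid x)=P_0(S=s\mid X=x)$. Let $g_j(s,w)$ be the conditional density of the $j$th mediator given $S=s$, the covariates and the earlier mediators, evaluated at $w$. Relative to the law of $X$, counting measure for $S$, and dominating measures for the mediators, $Z$ then has density $\pi(s\mid x)\prod_j g_j(s,w)$.

Suppose the impermissible pathways include the direct one; Appendix~\ref{app:indirect} covers the other case. They determine a set $\M$ of mediators that are made to behave as if $S=0$. For $s\in\{0,1\}$, let $Q_s$ be the law of $Z$ under which $S=s$, the covariates keep their law, and the mediators are drawn in order, from $g_j(0,\cdot)$ if $j\in\M$ and from $g_j(s,\cdot)$ otherwise. The constraint functional of \citet[Lemma~2]{nabi2024fair} is
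\begin{equation}
\Theta(\psi)=\int\psi\,dQ_1-\int\psi\,dQ_0 \ .
\label{eq:theta}
\end{equation}
We take \eqref{eq:theta} as a definition, since its causal interpretation plays no part in the theorems. Define also, with $0/0=0$,
\begin{equation}
D(s,w)=\frac{2s-1}{\pi(s\mid x)}\prod_{j\in\M}\frac{g_j(0,w)}{g_j(s,w)} \ .
\label{eq:D}
\end{equation}
This is the function that Nabi and Benkeser denote by $D_{\Theta_\Delta,P_0}$.

We keep two standing assumptions of their framework. The first is positivity: $0<\pi(1\mid X)<1$, and for $j\in\M$ we have $g_j(1,w)>0$ wherever $g_j(0,w)>0$. The second is $\E[D^2]<\infty$, which is part of their definition of a gradient.

%######################################
\section{Closed forms for the fair risk minimizer}
\label{sec:results}
%######################################

The causal structure enters only through the following change of measure, in which $D^+$ and $D^-$ are the positive and negative parts of $D$. Nabi and Benkeser also note its first assertion when they analyze their estimators.

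\begin{lemma}[The constraint as a weighted mean]
\label{lem:weight}
For every $\psi\in\Psi$ we have $\Theta(\psi)=\E[D\psi]$. Moreover, $\E[D^+]=\E[D^-]=1$.
\end{lemma}

The next two statements are Theorems~4 and~5 of \citet{nabi2024fair}, with their first-order hypothesis (C1) removed.

\begin{theorem}[Mean squared error]
\label{thm:mse}
If $\psi_0^*$ minimizes the mean squared error among fair predictors, then
\begin{equation}
\psi_0^*=\psi_0-\Theta(\psi_0)\frac{D}{\E[D^2]}
\qquad\text{and}\qquad
\E\big[(\psi_0^*-\psi_0)^2\big]=\frac{\Theta(\psi_0)^2}{\E[D^2]} \ .
\label{eq:mse}
\end{equation}
\end{theorem}

\begin{theorem}[Cross-entropy]
\label{thm:ce}
If $\psi_0^*$ minimizes the cross-entropy among fair predictors, and $v=\psi_0^*(1-\psi_0^*)$, then
\begin{equation}
\psi_0^*=\psi_0-\Theta(\psi_0)\frac{Dv}{\E[D^2v]}
\qquad\text{and}\qquad
\E\big[(\psi_0^*-\psi_0)^2\big]\le\frac{\Theta(\psi_0)^2}{4\,\E[D^2v]} \ .
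\label{eq:ce}
\end{equation}
In the degenerate case $\E[D^2v]=0$, we have $\Theta(\psi_0)=0$ and $\psi_0^*=\psi_0$, so that \eqref{eq:ce} holds with $0/0=0$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. The following supplement, which that proof does not use, shows that they are never vacuous.

\begin{proposition}[Existence and uniqueness]
\label{prop:exist}
Under either risk there is exactly one fair minimizer, up to null sets. Under cross-entropy, let
\begin{equation}
q_\lambda=\frac{1+\lambda D-\{(1+\lambda D)^2-4\lambda D\psi_0\}^{1/2}}{2\lambda D} \ ,
\label{eq:root}
\end{equation}
with $q_\lambda=\psi_0$ where $\lambda D=0$. Then the equation $\Theta(q_\lambda)=0$ has a solution $\lambda\in[-1,1]$, and $\psi_0^*=q_\lambda$ for every solution.
\end{proposition}

The interval cannot be shortened. If $W$ is empty and $Y=S$, the fair minimizer is the constant $P_0(S=1)$, which forces $\lambda=1$. Taking $Y=1-S$ forces $\lambda=-1$.

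\begin{remark}
The root \eqref{eq:root} appears in \citet[Section~3]{wei2021optimized} and, in an equivalent form, in \citet[Corollary~1]{nabi2024statistical}. Lemma~6 of \citet{nabi2024fair} has an extra factor $2s-1$ before the square root, which should be omitted. For $s=0$, $\lambda D=1$ and $\psi_0=1/2$, that factor would give the value $1+1/\sqrt2$, which is not a probability.
\end{remark}

%######################################
\section{Intuition behind the comparison}
\label{sec:intuition}
%######################################

Let $q$ be a fair minimizer. Put $v=1$ under squared error and $v=q(1-q)$ under cross-entropy. Both theorems say that the residual $\psi_0-q$ is a constant multiple of $Dv$. So we regress the residual on $Dv$ and try to improve $q$ using what is left over. The competitor is
\[
q+v\,\frac{\psi_0-q-\lambda Dv}{2(1+|\lambda|)(1+|D|)} \ ,
\]
where $\lambda$ is the least squares coefficient with weights $1/(1+|D|)$.

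Each piece has one job. The normal equation of the regression says exactly that the competitor is fair. The factor $v$ makes the update multiplicative in the predicted probabilities, so we never divide by $q(1-q)$, as the gradient of the cross-entropy does. The denominator makes the step small enough to remain in $[0,1]$ and to lower the risk, even when $D$ is unbounded. In particular, no theorem is needed to supply a multiplier, because $\lambda$ solves one linear equation in one unknown.

%######################################
\section{Discussion}
\label{sec:discussion}
%######################################

The closed forms follow from two facts: the constraint is a weighted mean, and both losses obey the same quadratic upper bound once a step is measured in units of $v$. Proposition~\ref{prop:exist} adds that, at the population level, the cross-entropy multiplier can be found by bisection on $[-1,1]$.

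Our argument relies on the linearity of $\Theta$. It therefore does not replace the theory of \citet{nabi2024statistical} for nonlinear constraints, such as effects on the log-odds scale. We have also not revisited the results of \citet{nabi2024fair} on estimation, which take the closed forms as their starting point.

%######################################
%######################################

\newpage
\appendix

{\Large \bf APPENDIX}

Appendix~\ref{app:indirect} extends the results to constraints that permit the direct pathway. Appendix~\ref{app:proofs} contains the proofs, none of which relies on a cited result.

%######################################
\section{Constraints that permit the direct pathway}
\label{app:indirect}
%######################################

In this variant \citep[Appendix~C.1]{nabi2024fair}, $Q_0$ is unchanged. Under $Q_1$ we now set $S=0$ and draw the $j$th mediator from $g_j(1,\cdot)$ if $j\in\M$ and from $g_j(0,\cdot)$ otherwise. Positivity is assumed with the roles of $g_j(0,\cdot)$ and $g_j(1,\cdot)$ exchanged. The cancellation in Appendix~\ref{app:weight} then gives $\Theta(\psi)=\E[D\psi]$ with
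\[
D(s,w)=\frac{1-s}{\pi(0\mid x)}\bigg\{\prod_{j\in\M}\frac{g_j(1,w)}{g_j(0,w)}-1\bigg\} \ ,
\]
which is again assumed square-integrable. Since $\E[D]=\Theta(1)=0$, the means of $D^+$ and $D^-$ have a common value $m$. If $m=0$, every predictor is fair. Otherwise $\Theta/m$ and $D/m$ satisfy the conclusions of Lemma~\ref{lem:weight}, which are all that the later proofs use about the constraint. This rescaling changes neither the set of fair predictors nor the expressions in \eqref{eq:mse} and \eqref{eq:ce}. Thus both theorems hold as stated, and Proposition~\ref{prop:exist} holds with the interval $[-1/m,1/m]$.

%######################################
\section{Proofs}
\label{app:proofs}
%######################################

\subsection{Lemma~\ref{lem:weight}}
\label{app:weight}

Multiplying the density of $Z$ by $|D|$ and cancelling, as positivity allows, gives
\[
|D(s,w)|\ \pi(s\mid x)\prod_j g_j(s,w)=\prod_{j\in\M}g_j(0,w)\prod_{j\notin\M}g_j(s,w) \ .
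\]
The right side is the density of $Q_s$ on $\{S=s\}$. As $D\ge0$ on $\{S=1\}$ and $D\le0$ on $\{S=0\}$, this says that $dQ_1=D^+dP_0$ and $dQ_0=D^-dP_0$. Both assertions follow. \done

\subsection{Theorems~\ref{thm:mse} and~\ref{thm:ce}}
\label{app:main}

Write $p=\psi_0$ and $q=\psi_0^*$. Let $v=1$ under squared error and $v=q(1-q)$ under cross-entropy. The constant $1/2$ is fair and has finite risk, so $R(q)<\infty$.

\textbf{One inequality for both losses.} Let $h$ be a square-integrable function of $Z$, with $|h|\le1/2$ in the case of cross-entropy. Then $q+vh\in\Psi$ and
\begin{equation}
L(q+vh)\le L(q)-h(Y-q)+h^2 \ .
\label{eq:step}
\end{equation}
For squared error, expand the square. For cross-entropy, note that
\[
q+vh=q\{1+h(1-q)\} \ , \qquad 1-(q+vh)=(1-q)(1-hq) \ .
\]
Both are nonnegative, and the probability given to the observed label is multiplied by $1+u$, where $u=h(Y-q)$. Since $|u|\le|h|\le1/2$, we have $-\log(1+u)\le-u+u^2\le-u+h^2$.

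\textbf{The competitor.} Choose $\lambda\in\mathbb{R}$ so that
\begin{equation}
\E\left[\frac{Dv\,(p-q-\lambda Dv)}{1+|D|}\right]=0 \ .
\label{eq:normal}
\end{equation}
This is a linear equation in $\lambda$ with finite coefficients. Its slope is nonzero unless $Dv=0$ almost surely, in which case any $\lambda$ will do. Put
\[
\omega=2(1+|\lambda|)(1+|D|) \ , \qquad h=\frac{p-q-\lambda Dv}{\omega} \ .
\]
Then $h$ is square-integrable, and under cross-entropy $|h|\le(1+|\lambda D|)/\omega\le1/2$. Equation \eqref{eq:normal} says that $\E[Dvh]=0$. Hence $q+vh$ is fair by Lemma~\ref{lem:weight}, and
\[
\E[h(Y-q)]=\E[h(p-q)]=\E[h(\omega h+\lambda Dv)]=\E[\omega h^2]\ge2\,\E[h^2] \ .
\]
Taking expectations in \eqref{eq:step} gives $R(q+vh)\le R(q)-\E[h^2]$. Since $q$ is a fair minimizer, $h=0$, that is,
\begin{equation}
p-q=\lambda Dv \ .
\label{eq:key}
\end{equation}

\textbf{Eliminating $\lambda$.} Multiply \eqref{eq:key} by $D$ and take expectations. As $\Theta(q)=0$, we get $\Theta(p)=\lambda\E[D^2v]$. If $\E[D^2v]=0$, then $\Theta(p)=0$ and $Dv=0$, so $q=p$. This cannot occur for $v=1$, because $\E|D|=2$. Otherwise $\lambda=\Theta(p)/\E[D^2v]$, and \eqref{eq:key} becomes the first formula in \eqref{eq:mse} or \eqref{eq:ce}. The second follows from $\E[(p-q)^2]=\lambda^2\E[D^2v^2]$, because $v^2=v$ under squared error and $v^2\le v/4$ under cross-entropy. \done

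\subsection{Proposition~\ref{prop:exist}}

Again write $p=\psi_0$.

\textbf{Mean squared error.} This is the classical projection argument. Put $c=\Theta(p)/\E[D^2]$ and $q=p-cD$, so that $q$ is fair. Every fair $f$ satisfies $\E[(Y-q)(f-q)]=c\,\E[D(f-q)]=0$. Hence $R(f)=R(q)+\frac12\E[(f-q)^2]$, and $q$ is the unique minimizer.

\textbf{Cross-entropy: a fair candidate.} We bracket $\lambda$ using the range of the fitted probabilities, much as in empirical likelihood \citep{owen2001empirical}. Put $a=\lambda D$, $q=q_\lambda$, and let $r$ be the square root in \eqref{eq:root}. Its radicand $1+a^2+2a(1-2p)$ lies between $(1-|a|)^2$ and $(1+|a|)^2$. Thus $|1-r|\le|a|$ and $r\ge|a|-1$. For $a\ne0$ we have $q=\frac12+\frac{1-r}{2a}$, so these two bounds and the quadratic formula give, respectively,
\begin{equation}
0\le q\le1 \ , \qquad aq\le1+\min(a,0) \ , \qquad p-q=aq(1-q) \ .
\label{eq:three}
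\end{equation}
All three also hold when $a=0$. The last gives $|p-q|\le|a|/4$, so $q$ is continuous in $a$ at zero as well as elsewhere. By dominated convergence, $\lambda\mapsto\Theta(q_\lambda)=\E[Dq_\lambda]$ is continuous. The middle inequality at $\lambda=\pm1$ and Lemma~\ref{lem:weight} give
\[
\Theta(q_1)\le1-\E[D^-]=0 \ , \qquad -\Theta(q_{-1})\le1-\E[D^+]=0 \ .
\]
Therefore $\Theta(q_\lambda)=0$ for some $\lambda\in[-1,1]$.

\textbf{Cross-entropy: optimality.} We use the likelihood ratio argument familiar from log-optimal portfolios \citep[Chapter~16]{cover2006elements}. Take any $\lambda$ for which $q=q_\lambda$ is fair. By \eqref{eq:three}, the functions $\alpha=1+a-aq$ and $\beta=1-aq$ are nonnegative and satisfy $p=\alpha q$ and $1-p=\beta(1-q)$. In particular, $q$ almost surely gives the observed label positive probability. For a fair $f$ of finite risk, let $\Lambda=f/q$ if $Y=1$ and $\Lambda=(1-f)/(1-q)$ if $Y=0$. Then
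\[
\E[\Lambda\mid Z]=\alpha f\,\mathbf{1}\{q>0\}+\beta(1-f)\,\mathbf{1}\{q<1\}\le\alpha f+\beta(1-f)=1+\lambda D(f-q) \ ,
\]
so $\E[\Lambda]\le1$. Now $L(q)=L(f)+\log\Lambda\le L(f)+\Lambda-1$, with strict inequality unless $\Lambda=1$. Hence $R(q)\le R(f)$, with equality only if $f=q$ almost surely. Since $f=1/2$ is fair and has finite risk, $R(q)$ is finite, and $q$ is the unique fair minimizer. \done

\end{document}
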